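# Optimal acceleration of descent methods for convex objectives with Lipschitz second derivative in $C(K)$ and UMD Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex functionals with Lipschitz derivative, gradient methods cannot reach the Hilbert space rate $N^{-2}$ in $L^p$ when $p>2$, and in $L^\infty$ they cannot essentially improve on $N^{-1}$. We prove that this obstruction disappears when the second derivative is bounded and Lipschitz. On a given ball of $L^p$, $2\le p\le\infty$, or of $C(K)$, an explicit method built on the Riesz map has error $O(N^{-2})$ after $N$ gradient evaluations. The constant depends neither on $p$ nor on the dimension, and the method is not given the smoothness constants. A non-explicit method attains the same rate in every UMD space. In infinite dimension this rate is optimal among deterministic gradient methods. For such methods we also find the exact order of the error in $C(K)$ when the second derivative is Hölder continuous, and we show that in $L^1$ the rate $N^{-1}$ cannot be improved, even for quadratic functionals.

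**AMS subject classifications**: 90C25, 90C60, 46N10, 46B09

**Key words**: descent methods, acceleration, Riesz map, nonreflexive spaces, Grothendieck's inequality

## 1. Introduction

Many minimization problems come with a natural norm that is not Hilbertian. Energies with power growth are posed in $L^p$ or in Sobolev spaces, and pointwise bounds lead to the supremum norm. For such problems one wants methods whose speed depends on the regularity of the objective in that norm, and not on the dimension of a discretization.

Gallego, Quintero and Riano [9] proved that steepest descent, defined through the Riesz map and combined with any of six line searches, converges for uniformly convex objectives on reflexive spaces. They ended by asking what can be said in nonreflexive spaces. Uniform convexity must then be given up, since a continuous uniformly convex functional can exist only on a reflexive space [24, Section 3.5].

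Uniform convexity also governs the known rates. For convex objectives with Lipschitz derivative, Nesterov's method [19] has error $O(N^{-2})$ in a Hilbert space. Its extensions use a uniformly convex auxiliary function, and give $O(N^{-1-2/p})$ in $L^p$ for $2<p<\infty$; see [1, 18]. Guzmán and Nemirovski [10] showed that this is optimal, and that for the supremum norm no method improves on $N^{-1}$ by more than a logarithm.

Three ways around this barrier are relevant here. Sherman [22] treats $\ell_\infty$ regression by using the entries of the matrix. Second-order methods reach $N^{-2}$ in any norm when $f''$ is Lipschitz [4] (see also [2]), but each step uses the whole operator $f''$. Accelerated versions of AdaGrad [6, 23] reach $N^{-2}$, up to logarithms, if a single diagonal matrix dominates $f''$ at all points. Their constant is the trace of that matrix, which can be of the order of the dimension (Remark 1).

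We show that gradients suffice and that no common majorant is needed. Let $E$ be $L^p$ with $2\le p\le\infty$, or $C(K)$. Let $f$ be convex, and suppose that on the ball of radius $2R$ its second derivative is bounded by $L$ and Lipschitz with constant $M$. After $N$ gradient evaluations our algorithm gives

$$f(u_N)-\inf_{\|v\|\le R}f(v)\le C\,\frac{LR^2+MR^3}{N^2},$$

with an absolute constant $C$. In the nonreflexive case there is also an arbitrarily small tolerance term. To our knowledge, no dimension-free first-order bound of this order was known for this class in $\ell_p^n$, for any $p>2$. We obtain the same rate in all UMD spaces, and we prove matching lower bounds for deterministic methods. The two classical nonreflexive spaces turn out to be opposite extremes: in infinite dimension, the optimal rate is $N^{-2}$ in $L^\infty$ and $N^{-1}$ in $L^1$.

The algorithm combines known devices. These are the coordinatewise scaling of AdaGrad [5, 16], the use of the last gradient to predict the next one [20], and evaluation at weighted averages [3, 13]. As in [13, 15], we keep a negative Bregman term in the analysis. The new point is that $f''$ matters only near the path of the iterates, and this path has bounded length between steps $m$ and $2m$. Hence $f''$ has bounded variation there, and Grothendieck's inequality can be applied to its increments.

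Section 2 describes the spaces, and Section 3 the assumption on the objective. Section 4 contains the algorithm and its rates, and Section 5 the lower bounds. Two lemmas on the choice of directions are proved in the appendix.

## 2. Convex optimization in Banach spaces

Let $E$ be a real Banach space with dual $E'$, and let $B_R$ be its closed ball of radius $R$ about the origin. The norm of a bilinear form is its supremum on $B_1\times B_1$. Given a convex Fréchet differentiable $f:E\to\mathbb R$, we want to approach

$$f_R=\inf_{v\in B_R}f(v).$$

This is the unconstrained problem whenever $f$ has a minimizer in $B_R$. We work with two families of spaces.

1. *Function spaces.* Either $E=L^p(\mu)$ with $2\le p<\infty$, or $E=C_0(\Omega)$ with $\Omega$ locally compact Hausdorff, in which case we put $p=\infty$. Up to lattice isometry, the second case includes $\ell_\infty^n$, $c_0$, $C(K)$ and $L^\infty(\mu)$. The exponent conjugate to $p$ is denoted by $r\in[1,2]$. If $E=C_0(\Omega)$, then $E'$ consists of Radon measures. Homogeneous expressions such as $(\sum\xi_k^2)^{1/2}$ are then computed on densities with respect to any dominating measure.

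2. *UMD spaces.* There is $\beta\ge1$ such that
$$\mathbb E\Big\|\sum\varepsilon_kd_k\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum d_k\Big\|^2$$
for all finite $E$-valued martingale difference sequences $(d_k)$ and all signs $\varepsilon_k$. These spaces are reflexive. They include the Lebesgue, Sobolev and Schatten spaces with exponent in $(1,\infty)$; see [11, Chapters 4 and 5].

**Definition 1.** *A square norm on $E$ is a family of norms $[\,\cdot\,]$ on $E^n$, $n\ge1$, with the following properties. It equals the norm of $E$ for $n=1$. It is unchanged when zero terms are inserted, and it does not increase when terms are deleted. For every bounded bilinear form $B$,*

$$\sum_kB(v_k,v_k)\le2\|B\|\,[v]^2.\tag{1}$$

*For a finite sequence $\xi$ in $E'$ we put $[\xi]_*=\sup\{\sum_k\langle\xi_k,v_k\rangle:[v]\le1\}$.*

The dual norm behaves in the same way under insertion of zeros and deletion of terms. Moreover, $\max_k\|\xi_k\|\le[\xi]_*\le\sum_k\|\xi_k\|$.

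**Proposition 1.** *On a function space, $[v]=\|(\sum v_k^2)^{1/2}\|_E$ is a square norm, and $[\xi]_*=\|(\sum\xi_k^2)^{1/2}\|_{E'}$. On any Banach space, $[v]=(\mathbb E\|\sum\varepsilon_kv_k\|^2)^{1/2}$, with independent uniform signs, is a square norm.*

**Proof.** The formula for $[\xi]_*$ is the usual duality for functions with values in $\ell_2^n$. Krivine's form of Grothendieck's inequality [14, Theorem 1.f.14] states that every bounded operator $T$ between real Banach lattices satisfies

$$\Big\|\Big(\sum|Tv_k|^2\Big)^{1/2}\Big\|\le K_G\|T\|\,\Big\|\Big(\sum|v_k|^2\Big)^{1/2}\Big\|,\qquad K_G<2.$$

Applied to $Tv=B(v,\cdot)$, it gives $\sum B(v_k,v_k)\le[(Tv_k)]_*[v]\le2\|B\|[v]^2$.

For the second norm, (1) follows from $\sum B(v_k,v_k)=\mathbb E\,B(\sum\varepsilon_kv_k,\sum\varepsilon_kv_k)$, and monotonicity under deletion follows from Jensen's inequality. The remaining properties are immediate. □

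We use the first square norm for function spaces and the second for UMD spaces.

## 3. General assumptions

Fix $L,R>0$, $M\ge0$ and $\nu\in[0,1]$.

**Assumption 1.** *The convex functional $f$ is twice Fréchet differentiable at every point of $B_{2R}$, and for distinct $v,w\in B_{2R}$,*

$$\|f''(v)\|\le L,\qquad\|f''(v)-f''(w)\|\le M\|v-w\|^\nu .$$

The second condition will enter only through the next lemma, which extends (1) to slowly varying forms. The arguments are those used to prove $R$-boundedness of smooth operator-valued functions; compare [12].

**Lemma 1.** *Let $m$ be a power of $2$ and $n\le m$. Let $B_1,\dots,B_n$ be bilinear forms with $\|B_1\|\le L$ and $\|B_k-B_j\|\le H((k-j)/m)^\nu$ for $j<k$. If $[v_1,\dots,v_n]\le1$, then*

$$\sum_{k=1}^nB_k(v_k,v_k)\le2(L+H\Gamma_m),\tag{2}$$

*where $\Gamma_m=m^{1-\nu}$. In the function space $L^p(\mu)$, $2\le p<\infty$, one may also take*

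$$\Gamma_m=\sum_{i=1}^{\log_2m}2^{\,i(1-2/p-\nu)}.\tag{3}$$

**Proof.** Summation by parts gives

$$\sum_kB_k(v_k,v_k)=\sum_kB_1(v_k,v_k)+\sum_{j=2}^n\sum_{k\ge j}(B_j-B_{j-1})(v_k,v_k).$$

By (1), this is at most $2L+2nHm^{-\nu}$, which proves the first claim.

For the second we may assume $n=m$, after repeating $B_n$ and appending zero vectors. At level $i$, divide $\{1,\dots,m\}$ into $2^i$ equal intervals, and let $\pi_i(k)$ be the first point of the interval containing $k$. Then

$$B_k=B_1+\sum_{i=1}^{\log_2m}\big(B_{\pi_i(k)}-B_{\pi_{i-1}(k)}\big).$$

The $i$-th difference is constant on each interval $I$ of level $i$ and has norm at most $H2^{-i\nu}$. Write $v_I=(v_k)_{k\in I}$. Since $p\ge2$, we have $\sum_I[v_I]^p\le[v]^p\le1$. Hölder's inequality then gives $\sum_I[v_I]^2\le2^{i(1-2/p)}$. Apply (1) on each interval and sum. □

**Remark 1.** *Assumption 1 does not provide a useful common majorant of the forms $f''(v)$. On $\ell_\infty^n$, $n\ge2$, consider*

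$$f(v)=(\log n)^{-1}\log\sum_in^{v_i}.$$

*Assumption 1 holds with $\nu=1$, $L=O(\log n)$ and $M=O(\log^2n)$. At the $i$-th unit vector, the $i$-th diagonal entry of $f''$ is at least $\frac29\log n$. Any matrix that dominates $f''$ on the unit ball therefore has trace at least $\frac29n\log n$.*

## 4. Accelerated descent algorithm

We separate the choice of directions from the averaging that produces the iterates.

**Definition 2.** *A direction rule works as follows. At step $k\ge1$ it receives a prediction $h_k\in E'$ and returns $z_k\in E$ with $\|z_k\|\le1$. It then receives a correction $\xi_k\in E'$. Put*

$$T_N=\sum_{k=1}^N(h_k+\xi_k),\qquad\operatorname{Reg}_N=\|T_N\|-\sum_{k=1}^N\langle h_k+\xi_k,z_k\rangle .$$

*For $\kappa\ge1$ and $\eta\ge0$, the rule is $(\kappa,\eta)$-adaptive if, for all inputs and all $N$,*

$$\operatorname{Reg}_N\le\kappa\,[\xi_1,\dots,\xi_N]_*+\eta.\tag{4}$$

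The Riesz map of [9] assigns to a functional the unit vectors at which its norm is attained. In a function space we apply this map to a pair, whose second entry records the past corrections. A tolerance is allowed because norms need not be attained in nonreflexive spaces.

**Definition 3** (Riesz rule)**.** *Let $E$ be a function space. Take $\eta=0$ if $p<\infty$ or $\dim E<\infty$, and any $\eta>0$ otherwise. Put $T_0=\sigma_0=0$ and*

$$S_k=T_{k-1}+h_k,\qquad\sigma_k=\Big(\sum_{j\le k}\xi_j^2\Big)^{1/2},\qquad\eta_k=2^{-k-1}\eta .$$

*Choose $z_k,\tilde z_k\in E$ with*

$$[z_k,\tilde z_k]\le1,\qquad\langle S_k,z_k\rangle+\langle\sigma_{k-1},\tilde z_k\rangle\ge[S_k,\sigma_{k-1}]_*-\eta_k,\tag{5}$$

*and return $z_k$.*

In $L^p$ with $p<\infty$, and in $\ell_\infty^n$, the rule is realized by

$$z_k=\frac{\rho_k^{\,r-2}S_k}{\|\rho_k\|_r^{\,r-1}},\qquad\rho_k=(S_k^2+\sigma_{k-1}^2)^{1/2},\tag{6}$$

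with $z_k=0$ where $\rho_k=0$. In dimension $n$ this takes $O(n)$ operations.

**Lemma 2.** *In a function space, the Riesz rule is $(20,\eta)$-adaptive.*

**Lemma 3.** *A UMD space with constant $\beta$ admits a deterministic $(12\beta,0)$-adaptive rule.*

Both proofs are in the appendix. Lemma 2 is a variant of the AdaGrad estimate [5, 16]. Lemma 3 is a deterministic version, with predictions, of an estimate of Foster, Rakhlin and Sridharan [8]. Like theirs, its proof uses Burkholder's method. The rule it produces is not explicit.

**Algorithm 1.** *Let $R$ and a direction rule be given. Put $u_0=0$ and $g_0=f'(0)$. For $k=1,2,\dots$, with $a_k=k(k+1)$ and $\tau_k=3/(k+2)$:*

1. *give the prediction $h_k=a_kg_{k-1}$ to the rule and obtain $z_k$;*
2. *set $u_k=(1-\tau_k)u_{k-1}-\tau_kRz_k$;*
3. *evaluate $g_k=f'(u_k)$ and give the correction $\xi_k=a_k(g_k-g_{k-1})$ to the rule.*

Computing $u_N$ takes $N$ gradients and no knowledge of $L$, $M$ or $\nu$. All iterates lie in $B_R$, and

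$$\|u_k-u_{k-1}\|\le\frac{6R}{k+2}.\tag{7}$$

Write

$$A_k=\sum_{j\le k}a_j=\frac{k(k+1)(k+2)}3,\qquad D_k=f(u_{k-1})-f(u_k)-\langle g_k,u_{k-1}-u_k\rangle\ge0 .$$

**Lemma 4.** *For every direction rule,*

$$A_N\big(f(u_N)-f_R\big)\le R\operatorname{Reg}_N-\sum_{k=1}^NA_{k-1}D_k.\tag{8}$$

**Proof.** Since $\tau_k=a_k/A_k$, we have $A_{k-1}(u_k-u_{k-1})=-a_k(u_k+Rz_k)$. For $v\in B_R$, convexity gives

$$\begin{aligned}A_kf(u_k)-A_{k-1}f(u_{k-1})&=a_k\big(f(u_k)-\langle g_k,u_k+Rz_k\rangle\big)-A_{k-1}D_k\\&\le a_k\big(f(v)-\langle g_k,v+Rz_k\rangle\big)-A_{k-1}D_k .\end{aligned}$$

Sum over $k$, using $a_kg_k=h_k+\xi_k$ and $-\langle T_N,v\rangle\le R\|T_N\|$. Then take the infimum over $v$. □

The next lemma is the main step.

**Lemma 5.** *Let Assumption 1 hold and let the rule be $(\kappa,\eta)$-adaptive. Put $H=M(18\kappa R)^\nu$. With $\Gamma_m$ as in Lemma 1,*

$$A_N\big(f(u_N)-f_R\big)\le R\eta+24\kappa^2LR^2N+12\kappa^2R^2\sum_m m\,(L+H\Gamma_m),\tag{9}$$

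*where $m$ runs over the powers of $2$ not exceeding $N$.*

**Proof.** By (4), (8) and the definition of $[\xi]_*$, it suffices to bound $\sum_{k\le N}X_k$, where

$$X_k=\kappa R\langle\xi_k,v_k\rangle-A_{k-1}D_k$$

and $(v_k)$ is any sequence with $[v_1,\dots,v_N]\le1$. In particular $\|v_k\|\le1$.

By (7), $\|\xi_k\|\le6LRk$. There are at most $4\kappa$ indices $k\le3\kappa+1$, so their total contribution is at most $24\kappa^2LR^2N$.

For $k>3\kappa+1$, put $w_k=3\kappa Rv_k/(k-1)$. Then $\|w_k\|\le R$. Since $a_k=3A_{k-1}/(k-1)$,

$$X_k=A_{k-1}\big(\langle g_k-g_{k-1},w_k\rangle-D_k\big).$$

Convexity at $u_k$ gives $f(u_{k-1}+w_k)\ge f(u_{k-1})-D_k+\langle g_k,w_k\rangle$. By Taylor's formula,

$$\begin{aligned}\langle g_k-g_{k-1},w_k\rangle-D_k&\le f(u_{k-1}+w_k)-f(u_{k-1})-\langle g_{k-1},w_k\rangle\\&=\tfrac12f''(y_k)(w_k,w_k)\end{aligned}$$

for some $y_k\in B_{2R}$ on the segment from $u_{k-1}$ to $u_{k-1}+w_k$. The form $f''(y_k)$ is nonnegative and $k>4$, so

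$$X_k\le\frac32\kappa^2R^2\,\frac{k(k+1)}{k-1}\,f''(y_k)(v_k,v_k)\le3\kappa^2R^2k\,f''(y_k)(v_k,v_k).\tag{10}$$

Let $I_m$ be the interval of integers $k$ with $m\le k<2m$ and $3\kappa+1<k\le N$. For $j<k$ in $I_m$, (7) yields

$$\|y_k-y_j\|\le\frac{6R(k-j)}m+\|w_k\|+\|w_j\|\le18\kappa R\,\frac{k-j}m .$$

Thus the forms $f''(y_k)$, $k\in I_m$, satisfy the hypotheses of Lemma 1. By (2) and (10),

$$\sum_{k\in I_m}X_k\le12\kappa^2R^2m\,(L+H\Gamma_m).$$

Summing over $m$ proves (9). □

**Theorem 1.** *Let $E=L^p(\mu)$ with $2\le p<\infty$, or $E=C_0(\Omega)$. Run Algorithm 1 with the Riesz rule on a convex differentiable $f$.*

1. *If $f'$ is uniformly continuous on $B_R$, then $f(u_N)\to f_R$.*

2. *Under Assumption 1, with an absolute constant $C$ and for all $N\ge1$,*
$$f(u_N)-f_R\le C\Big(\frac{LR^2}{N^2}+\frac{MR^{2+\nu}}{N^{1+\nu}}\Big)+\frac{3R\eta}{N^3}.\tag{11}$$

3. *Under Assumption 1, if $p<\infty$ and $\nu\ne1-2/p$, then*
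$$f(u_N)-f_R\le C\,\frac{LR^2}{N^2}+C_{p,\nu}\,\frac{MR^{2+\nu}}{N^{\min\{2,\,1+\nu+2/p\}}}.$$

**Proof.** In the first case $\|g_k-g_{k-1}\|\to0$ by (7). Hence $[\xi_1,\dots,\xi_N]_*\le\sum_{k\le N}a_k\|g_k-g_{k-1}\|=o(A_N)$, and Lemmas 2 and 4 give the claim.

For the other two cases use Lemma 5 with $\kappa=20$. We have $A_N\ge N^3/3$, and $\sum_mm^s\le2N^s$ for $s\ge1$. The choice $\Gamma_m=m^{1-\nu}$ gives (11). The choice (3) satisfies $\Gamma_m\le C_{p,\nu}\,m^{\max\{0,\,1-2/p-\nu\}}$ and gives the last estimate. □

Thus in $L^p$ any exponent $\nu>1-2/p$ gives the rate $N^{-2}$. For every $2<p<\infty$ this covers the functionals $\|Av-b\|_p^p$ with $A$ bounded on $L^p$, for which $\nu=\min\{1,p-2\}$.

**Theorem 2.** *Let $E$ be a UMD space with constant $\beta$, and let Assumption 1 hold. Algorithm 1 with the rule of Lemma 3 satisfies*

$$f(u_N)-f_R\le C\Big(\frac{L(\beta R)^2}{N^2}+\frac{M(\beta R)^{2+\nu}}{N^{1+\nu}}\Big)$$

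*for all $N\ge1$, with an absolute constant $C$.*

**Proof.** Apply Lemma 5 with $\kappa=12\beta$, $\eta=0$ and $\Gamma_m=m^{1-\nu}$. □

For $n\times n$ matrices with the spectral norm, $\beta=O(\log n)$ by [21] and duality. When $\nu=1$, the rate $N^{-2}$ therefore holds in that norm up to a factor $O(\log^3n)$.

We now return to the elliptic functionals of [9]. By Lemma 1 of that paper, they satisfy the growth condition below.

**Corollary 1.** *Let $E$ be a function space or a UMD space. Suppose that the bounds of Assumption 1 hold on $B_{4R}$ with $\nu=1$. Suppose also that for some $u\in B_R$, $\gamma>0$ and $q\ge2$,*

$$f(v)-f(u)\ge\gamma\|v-u\|^q\qquad(v\in E).$$

*Put $\Lambda=(L+MR)/\gamma$, and let $0<\delta\le R/2$. Restarting Algorithm 1, with these constants known, produces a point within distance $\delta$ of $u$. The number of gradients used is*

$$O\big((1+\sqrt\Lambda)\log(R/\delta)\big)\ \text{ if }q=2,\qquad O\big(\sqrt\Lambda\,\delta^{1-q/2}+\log(R/\delta)\big)\ \text{ if }q>2 .$$

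*The implied constants depend only on $q$, and on $\beta$ in the UMD case.*

**Proof.** Let $R_j=2^{-j}R$ and $c_0=0$, and suppose that $\|c_j-u\|\le R_j$. Run the algorithm with center $c_j$, radius $R_j$ and tolerance $\eta\le LR_j$. The ball of radius $2R_j$ about $c_j$ lies in $B_{4R}$. By Theorem 1 or 2, the error after $N$ steps is at most $K(L+MR)R_j^2/N^2$, where $K$ is absolute or depends only on $\beta$. After

$$N_j=\big\lceil(2^qK\Lambda R_j^{2-q})^{1/2}\big\rceil$$

steps, the output $c_{j+1}$ is therefore within $R_{j+1}$ of $u$. Sum $N_j$ over the indices with $R_j>\delta$. □

The standard estimates for steepest descent have $\Lambda$ and $\delta^{2-q}$ in place of $\sqrt\Lambda$ and $\delta^{1-q/2}$, with $\Lambda=L/\gamma$.

## 5. Optimality of the rates

An *$N$-step method* is a deterministic procedure that evaluates $f$ and $f'$ at $N$ adaptively chosen points of $E$ and then returns a point. It may know $E,L,M,\nu$ and $R$.

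Consider the convex functionals that satisfy the bounds of Assumption 1 on all of $E$ and have a minimizer in $B_R$. Let $e_N(E)$ be the infimum, over $N$-step methods, of the worst value of $f(\text{output})-\min f$ on this class.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $N\ge1$.*

1. *If $\dim E=\infty$, then $e_N(E)\ge cLR^2/N^2$.*

2. *If $E=C_0(\Omega)$ and $\dim E>N$, then*
$$e_N(E)\ge c\min\Big\{\frac{LR^2}N,\frac{MR^{2+\nu}}{N^{1+\nu}}\Big\}.$$
*This remains true if each evaluation returns the derivatives of $f$ of all orders.*

3. *If $E=L^1(\mu)$ is infinite-dimensional, then $e_N(E)\ge LR^2/(6(N+2))$. Quadratic functionals suffice for this bound.*

**Proof.** We first note how lower bounds are transferred. Let $Q:E\to F$ be linear, with $\|Q\|\le1$, and suppose that the image of the unit ball of $E$ contains the ball of radius $\alpha$ in $F$. Then $\varphi\circ Q$ inherits the smoothness bounds of $\varphi$, and minimizers of $\varphi$ of norm at most $\alpha R$ lift to $B_R$. A method applied to $\varphi\circ Q$ yields a method for $\varphi$ with the same error.

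*1.* We use Nemirovski's lower bound [17]. For $d$ large in terms of $N$, every $N$-step method on $\ell_2^d$ has error at least $c'LR^2/N^2$ on some convex quadratic with $\|\varphi''\|\le L$ and a minimizer of norm at most $R$. Here $c'>0$ is absolute.

By Dvoretzky's theorem [7], there is $J:\ell_2^d\to E'$ with $|y|/2\le\|Jy\|\le|y|$. The operator $Q:E\to\ell_2^d$ with $Q^*=J$ transfers the bound, with $\alpha=1/3$.

*2.* We use the adversarial choice of coordinates from [10], with a smoothing of the maximum that loses no logarithm. Related bounds for higher-order smoothness are in [2].

Fix a smooth nondecreasing $\theta:\mathbb R\to(0,1]$ with $\theta(t)=e^t$ for $t\le-2$ and $\theta(t)=1$ for $t\ge-1$. Let $\psi(t)=\int_0^t\theta$. Then $\psi\ge-3$, and $\psi(t)=t$ for $t\ge-1$. Also $\psi''\le b\theta$ and $|\psi'''|\le b\theta$ for an absolute constant $b$. With $n=N+1$, define on $\ell_\infty^n$

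$$\Phi_n(y)=y_n,\qquad\Phi_j(y)=\Phi_{j+1}(y)+\psi\big(y_j-\Phi_{j+1}(y)\big).$$

The function $(s,t)\mapsto t+\psi(s-t)$ is convex and nondecreasing in both variables. Hence each $\Phi_j$ is convex and nondecreasing in each coordinate. Furthermore,

$$\Phi_j(t,\dots,t)=t,\qquad\Phi_j(y)\le\max_{i\ge j}y_i,\qquad\Phi_1(y)\ge y_n-3n.\tag{12}$$

Differentiate along a direction $v$ with $\|v\|_\infty\le1$, and put $d=v_j-\Phi_{j+1}'$. With $\theta,\psi'',\psi'''$ evaluated at $y_j-\Phi_{j+1}$,

$$\begin{aligned}\Phi_j'&=(1-\theta)\Phi_{j+1}'+\theta v_j,\\ \Phi_j''&=(1-\theta)\Phi_{j+1}''+\psi''d^2,\\ \Phi_j'''&=(1-\theta)\Phi_{j+1}'''-3\psi''d\,\Phi_{j+1}''+\psi'''d^3 .\end{aligned}$$

Downward induction gives $|\Phi_j'|\le1$, $|\Phi_j''|\le4b$ and $|\Phi_j'''|\le24b^2+8b$.

Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Put $F=\chi(\Phi_1+6n)$, which is convex and nonnegative. By the chain rule and polarization, $\|F''\|$ and $\|F'''\|$ are bounded by an absolute constant $b_1$. Thus $F''$ is $\nu$-Hölder with constant $2b_1$. By (12), $F(-6n,\dots,-6n)=0$, whereas $F(y)\ge2n$ whenever $y_n\ge0$.

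Fix $n$ points of $\Omega$. We will order them as $\omega_1,\dots,\omega_n$, choose signs $s_j$, and take

$$f(v)=\lambda F(y(v)),\qquad y_j(v)=\frac{6n}Rs_jv(\omega_j),$$

$$\lambda=\frac1{2b_1}\min\Big\{L\Big(\frac R{6n}\Big)^2,\ M\Big(\frac R{6n}\Big)^{2+\nu}\Big\}.$$

Every such $f$ satisfies the required bounds. By Urysohn's lemma, it attains its minimum $0$ in $B_R$.

Regard the output of the method as its $n$-th query. Given the $k$-th query $x^k$, let $\omega_k$ maximize $|x^k|$ among the unused points, and choose $s_k$ with $s_kx^k(\omega_k)\ge0$. Whatever the later choices are, $y_k(x^k)\ge y_j(x^k)$ for $j>k$. By (12), $\Phi_k=y_k$ near $y(x^k)$. Hence $f$ is determined near $x^k$ by the first $k$ choices, and all answers are consistent with the final functional. Finally $y_n(x^n)\ge0$, so the error is at least $2n\lambda$.

*3.* Integration over a sequence of disjoint sets of finite positive measure maps the unit ball of $L^1(\mu)$ onto that of $\ell_1$. We may therefore take $E=\ell_1$. Let $n=N+1$ and $\delta=1/(5\sqrt n)$, and again treat the output as the $n$-th query. Put $t_0(x)=\sum_ix_i$ and $m_0=1$.

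Given the $k$-th query, let $V_k=\operatorname{span}\{x^1,\dots,x^k\}$. As $V_k$ is finite-dimensional, there is $m_k>m_{k-1}$ such that

$$\sum_{i\ge m_k}|x_i|\le\delta\sum_{i<m_k}|x_i|\qquad(x\in V_k).$$

By the Hahn–Banach theorem, some $\phi_k\in\ell_\infty$, supported in $\{i<m_k\}$ and of norm at most $\delta$, agrees on $V_k$ with $x\mapsto\sum_{i\ge m_k}x_i$. Then $t_k=\mathbf 1_{\{i\ge m_k\}}-\phi_k$ vanishes on $V_k$. Define

$$f(x)=\tfrac12\big(1-t_0(x)\big)^2+\tfrac12\sum_{j=1}^n\big(t_{j-1}(x)-t_j(x)\big)^2 .$$

The terms with $j>k$ vanish at $x^k$, together with their first derivatives. So $f(x^k)$ and $f'(x^k)$ depend only on $t_0,\dots,t_k$, and the construction is consistent.

All the $t_j$ equal $1$ at the unit vector of index $m_n$, so $f$ vanishes there. At $x^n$ we have $t_n=0$. The $n+1$ quantities that are squared in $f$ then add up to $1$, whence $f(x^n)\ge1/(2(n+1))$.

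The operator $x\mapsto(t_0,t_0-t_1,\dots,t_{n-1}-t_n)(x)$ sends each unit coordinate vector to a vector of squared Euclidean length at most $1+(1+2\delta\sqrt n)^2<3$. Thus $\|f''\|\le3$. The rescaling $\frac13LR^2f(x/R)$ gives the claim. □

**Corollary 2.** *For every infinite-dimensional $C_0(\Omega)$, up to absolute constants,*

$$e_N(C_0(\Omega))\asymp\frac{LR^2}{N^2}+\min\Big\{\frac{LR^2}N,\frac{MR^{2+\nu}}{N^{1+\nu}}\Big\}.$$

*For $\nu=1$ and fixed $L,M,R$, the error $e_N(E)$ has exact order $N^{-2}$ in every infinite-dimensional UMD space and in every infinite-dimensional $L^p(\mu)$ with $1<p\le\infty$. It has exact order $N^{-1}$ in every infinite-dimensional $L^1(\mu)$.*

**Proof.** The lower bounds are those of Theorem 3. For $C_0(\Omega)$, apply (11) both with $(M,\nu)$ and with $(2L,0)$, and let $\eta\to0$. For UMD spaces, apply Theorem 2.

It remains to bound $e_N(L^1)$ from above. Choose $z_k$ in the unit ball with $\langle T_{k-1}+h_k,z_k\rangle\ge\|T_{k-1}+h_k\|-2^{-k}LR$. Then

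$$\|T_k\|\le\|T_{k-1}\|+\langle h_k+\xi_k,z_k\rangle+2\|\xi_k\|+2^{-k}LR .$$

Since $\|\xi_k\|\le6LRk$, we get $\operatorname{Reg}_N=O(LRN^2)$. Lemma 4 gives the error $O(LR^2/N)$. □

## 6. Conclusions

For convex objectives with bounded and Lipschitz second derivative, the rate $N^{-2}$ requires neither uniform convexity nor reflexivity. It holds in $C(K)$ and in all UMD spaces, although it fails in $L^1$. We have not characterized the spaces in which it holds. We also do not know the optimal rate in $L^p$, $2<p<\infty$, for $0<\nu\le1-2/p$, or whether the logarithms can be removed for the spectral norm. Our lower bounds concern deterministic methods only.

## 7. Appendix

**Proof of Lemma 2.** Fix $k$ and abbreviate $S=S_k$, $\xi=\xi_k$, $z=z_k$, $\tilde z=\tilde z_k$, $\sigma=\sigma_{k-1}$ and $\sigma_+=\sigma_k$. Put

$$\rho=(S^2+\sigma^2)^{1/2},\qquad\rho_+=\big((S+\xi)^2+\sigma_+^2\big)^{1/2}=(\rho^2+2S\xi+2\xi^2)^{1/2}.$$

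We claim that, with norms taken in $E'$,

$$\|\rho_+\|\le\|\rho\|+\langle\xi,z\rangle+20\big(\|\sigma_+\|-\|\sigma\|\big)+\eta_k.\tag{13}$$

This proves the lemma. Indeed, $\|\rho_+\|=[T_k,\sigma_k]_*$, while (5) gives

$$\|\rho\|\le[T_{k-1},\sigma_{k-1}]_*+\langle h_k,z_k\rangle+\eta_k .$$

Summing over $k$ and using $\|T_N\|\le[T_N,\sigma_N]_*$, we obtain $\operatorname{Reg}_N\le20\|\sigma_N\|+\eta$. By Proposition 1, this is (4).

We turn to (13). The pointwise estimates below need only be checked where $\xi\ne0$. There, put $\omega=\max\{\rho,|\xi|\}$, so that $\omega\ge\sigma_+/\sqrt2$. By concavity of $t^{r/2}$,

$$\omega^{r-2}\xi^2\le\sqrt2\,\sigma_+^{r-2}\xi^2\le\frac{2\sqrt2}r\,(\sigma_+^r-\sigma^r).\tag{14}$$

Note also that $\rho_+\le\rho+\sqrt2|\xi|$, because $0\le\sigma_+-\sigma\le|\xi|$.

*Case $r=1$.* We work with densities. The function $e=\rho-Sz-\sigma\tilde z$ is nonnegative, and its integral is at most $\eta_k$. Where $\rho\ge|\xi|>0$, we have $|z-S/\rho|^2\le2e/\rho$, and therefore

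$$\rho_+-\rho-\xi z\le\frac{\xi^2}\rho+|\xi|\,\Big|z-\frac S\rho\Big|\le\frac{3\xi^2}{2\rho}+e .$$

Where $\rho<|\xi|$, the left side is at most $3|\xi|$. In both cases it is at most $3\xi^2/\omega+e$. Apply (14) and integrate to get (13).

*Case $1<r\le2$.* Here $\eta_k=0$. If $\|\sigma_+\|\ge2\|\sigma\|$, then

$$\|\rho_+\|-\|\rho\|-\langle\xi,z\rangle\le3\|\xi\|\le3\|\sigma_+\|\le6\big(\|\sigma_+\|-\|\sigma\|\big).$$

Suppose instead that $\|\sigma_+\|<2\|\sigma\|$. Then $\|\rho\|\ge\|\sigma\|>0$, and $z$ is given by (6), by the equality case of Hölder's inequality. Consider

$$P=\rho_+^r-\rho^r-r\rho^{r-2}S\xi,$$

where the last term is read as $0$ if $\rho=0$. Where $\rho\ge|\xi|>0$, concavity gives $P\le r\rho^{r-2}\xi^2$. Where $\rho<|\xi|$, we have $\rho_+^2\le5\xi^2$, so $P\le7|\xi|^r$. By (14), in both cases

$$P\le7\omega^{r-2}\xi^2\le\frac{20}r(\sigma_+^r-\sigma^r).$$

Integrating and using the convexity of $t^r$, we find

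$$\begin{aligned}\|\rho_+\|-\|\rho\|&\le\frac{\|\rho_+\|^r-\|\rho\|^r}{r\|\rho\|^{r-1}}\le\langle\xi,z\rangle+\frac{20}{r^2}\,\frac{\|\sigma_+\|^r-\|\sigma\|^r}{\|\sigma\|^{r-1}}\\&\le\langle\xi,z\rangle+20\,\frac{2^{r-1}}r\big(\|\sigma_+\|-\|\sigma\|\big).\end{aligned}$$

Since $2^{r-1}\le r$ on $[1,2]$, this proves (13). □

**Proof of Lemma 3.** Fix $\lambda\ge0$, and call a finite sequence $\xi$ in $E'$ *admissible* if $[\xi]_*\le\lambda$. The empty sequence is admissible. For $S\in E'$ and admissible $\xi$, put

$$V(S;\xi)=\sup\ \mathbb E\Big\|S+\sum_{j=1}^m(\zeta_j-\mathbb E_{j-1}\zeta_j)\Big\| .$$

The supremum runs over $m\ge0$, over finite filtered probability spaces with trivial initial $\sigma$-algebra, and over adapted $E'$-valued sequences such that $(\xi,\zeta_1,\dots,\zeta_m)$ is always admissible. Here $\mathbb E_j$ denotes conditional expectation.

Given such a sequence, choose $Z$, measurable at time $m$ and with values in the unit ball of $E$, which norms $\sum(\zeta_j-\mathbb E_{j-1}\zeta_j)$. Let $d_j=\mathbb E_jZ-\mathbb E_{j-1}Z$. By the UMD inequality,

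$$\mathbb E\Big\|\sum_j(\zeta_j-\mathbb E_{j-1}\zeta_j)\Big\|=\mathbb E\sum_j\langle\zeta_j,d_j\rangle\le\lambda\,\mathbb E[d_1,\dots,d_m]\le2\beta\lambda .$$

Thus $\|S\|\le V(S;\xi)\le\|S\|+2\beta\lambda$. Also, $V$ is $1$-Lipschitz in $S$.

Let $\zeta^1,\dots,\zeta^n$ be such that each $(\xi,\zeta^i)$ is admissible. Let $(\alpha_i)$ be probability weights and $\bar\zeta=\sum\alpha_i\zeta^i$. Consider a process whose first term is $\zeta^i$ with probability $\alpha_i$. Continue it with nearly optimal processes, padded by zeros to a common length. This shows that

$$\sum_i\alpha_iV(S+\zeta^i-\bar\zeta;\xi,\zeta^i)\le V(S;\xi).$$

Hence, for every $h\in E'$,

$$\sum_i\alpha_iV(S+h+\zeta^i;\xi,\zeta^i)\le V(S;\xi)+\max_{\|z\|\le1}\sum_i\alpha_i\langle h+\zeta^i,z\rangle .$$

The unit ball of $E$ is weakly compact. By the minimax theorem, it contains a point $z$ such that

$$V(S+h+\zeta;\xi,\zeta)\le V(S;\xi)+\langle h+\zeta,z\rangle\tag{15}$$

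for $\zeta=\zeta^1,\dots,\zeta^n$. By the finite intersection property, a single $z$ satisfies (15) for every $\zeta$ with $(\xi,\zeta)$ admissible.

At step $k$, choose $z_k$ in this way for $S=T_{k-1}$, $h=h_k$ and $\xi=(\xi_1,\dots,\xi_{k-1})$. As long as the corrections form an admissible sequence, summing (15) gives $\operatorname{Reg}_k\le2\beta\lambda$. At the first step $k$ where admissibility fails, use (15) with $\zeta=0$ for that step. This gives $\operatorname{Reg}_k\le2\beta\lambda+2\|\xi_k\|$.

It remains to remove the parameter $\lambda$. Run this rule in stages, starting with $\lambda=0$. A stage ends when its own corrections cease to be admissible. If stage $i$ ends at step $k$, let $b_i=[\xi_1,\dots,\xi_k]_*$, computed over the whole history, and start afresh with $\lambda=2b_i$. Then $b_{i+1}>2b_i$.

By the triangle inequality, $\operatorname{Reg}_N$ is at most the sum of the corresponding quantities for the separate stages. Summing over the stages completed by step $N$, we conclude that

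$$\operatorname{Reg}_N\le\sum_i(2+4\beta)b_i\le12\beta\,[\xi_1,\dots,\xi_N]_* .\qquad\square$$
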